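\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.2in, bottom=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}{Conjecture}

\title{\vspace{-3em}Log-convexity of convex functionals of averages of i.i.d. log-concave random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\bar X_n$ be the average of $n$ i.i.d. real random variables with a log-concave density and let $a_n=\E f(\bar X_n)$ be finite. We prove that for every nonnegative convex function $f$, both $(a_n)$ and $(a_n-a_{n+1})$ are log-convex. For an arbitrary nonnegative Borel function $f$, the sequence $(a_n/n^2)$ is log-convex, and the exponent $2$ is optimal. The method also shows that the distribution functions of two consecutive averages cross only once. For log-concave vectors in $\R^d$ and $f\geq 0$, we prove that $a_{2n}^2\leq (16/9)^d a_na_{3n}$, with the best constant; the corresponding inequality for general consecutive indices is left open when $d\geq 2$.
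\end{abstract}

\bigskip

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 60E15; Secondary 05A20, 60G50, 52A40.

\noindent {\em Key words.} log-convexity, log-concave distribution, sample mean, total positivity, random walk, reverse Young inequality
\end{footnotesize}

\bigskip

\section{Introduction and results}

Let $X_1,X_2,\ldots$ be i.i.d. real random variables with mean $m$ and put $\bar X_n=(X_1+\dots+X_n)/n$. For a function $f$, we study the shape of the sequence
\begin{equation}\label{eq:an}
a_n=\E f(\bar X_n),\qquad n=1,2,\ldots,
\end{equation}
whose terms are always assumed to be finite. If $f$ is convex, Jensen's inequality gives $a_n\geq a_{n+1}$: one more observation reduces every convex risk. Is the next observation always worth less than the previous one, in absolute and in relative terms? In other words, is $(a_n)$ convex, and is it log-convex?

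Lamkin and Tkocz \cite{LT} proved log-convexity for completely monotone $f$ and positive summands. They conjectured it for $f(x)=x^p$, $p>1$, and nonnegative summands. After the special cases in \cite{JL,Ou}, the conjecture was proved by Gon\c{c}alves, Madrid and Ramos \cite{GMR}. Their argument compares products of averages and reaches $a_n$ through the identity $(xy)^p=x^py^p$, so it is tied to power functions. In the last remark of \cite{LT}, the question is raised for all convex $f$ and answered in the negative, by means of $f(x)=(x-c)_+$ and Bernoulli summands. Even convexity may fail: for random signs, $\E|\bar X_n|=1,\frac12,\frac12,\frac38,\ldots$.

We show that for summands with a log-concave density the answer is positive for all nonnegative convex functions. Moreover, convexity of $f$ can be dropped altogether at the price of a factor $n^2$.

Here a sequence $(x_n)_{n\geq1}$ is called log-convex if it is nonnegative and $x_n^2\leq x_{n-1}x_{n+1}$ for $n\geq2$. A function is log-concave if it equals $e^{-V}$ for a convex $V$ with values in $(-\infty,+\infty]$. Log-concave densities are bounded and have moments of all orders. A function on $\R$ is quasi-convex if its sublevel sets are intervals; monotone functions are examples.

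\begin{theorem}\label{thm:main}
Let $X_1,X_2,\ldots$ be i.i.d. real random variables with a log-concave density.
\begin{enumerate}[(a)]
\item If $f$ is convex on an open interval which contains $X_1$ almost surely, then $(a_n-a_{n+1})$ and $(a_n-f(m))$ are log-convex. If also $f\geq0$, then $(a_n)$ is log-convex.
\item If $f\colon\R\to[0,\infty)$ is quasi-convex, then $(a_n/n)$ is log-convex.
\item If $f\colon\R\to[0,\infty)$ is any Borel function, then $(a_n/n^2)$ is log-convex.
\end{enumerate}
\end{theorem}

Taking for $f$ a power or an indicator function, we get statements about moments and about deviation probabilities.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, the sequence $(\E|\bar X_n-c|^p-|m-c|^p)$ is log-convex for all $p\geq1$ and $c\in\R$. For every Borel set $A$ and $n\geq2$,
\[
\PP(\bar X_n\in A)^2\leq\Big(\frac{n^2}{n^2-1}\Big)^2\,\PP(\bar X_{n-1}\in A)\,\PP(\bar X_{n+1}\in A).
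\]
In particular, if $\PP(X_1\in A)>0$, then the ratios $\frac{n^2\,\PP(\bar X_{n+1}\in A)}{(n+1)^2\,\PP(\bar X_n\in A)}$ are nondecreasing and converge to $\lim_n\PP(\bar X_n\in A)^{1/n}$.
\end{corollary}

Theorem \ref{thm:main} is the first of a family of determinantal inequalities. Let $r\geq2$. A kernel $T$ is totally positive of order $r$, or $TP_r$, if $\det[T(x_i,y_j)]_{i,j\leq k}\geq0$ whenever $k\leq r$, $x_1<\dots<x_k$ and $y_1<\dots<y_k$. A probability density $\varrho$ on $\R$, or a mass function on $\Z$, is a P\'olya frequency function of order $r$, or $PF_r$, if $\varrho(y-x)$ is $TP_r$. The class $PF_2$ consists exactly of the log-concave densities and of the log-concave mass functions with contiguous support (see \cite{Kbook}). We write $\HH_r$ for the set of sequences $(x_n)_{n\geq1}$ such that
\[
[x_{n+i+j}]_{i,j=0}^{r-1}\ \text{ is positive semidefinite for every } n\geq1.
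\]
Thus $\HH_2$ is the set of log-convex sequences.

\begin{theorem}\label{thm:PF}
If the $X_i$ have a $PF_r$ density, $r\geq2$, then Theorem \ref{thm:main} holds with ``log-convex'' replaced by ``in $\HH_r$''.
\end{theorem}

The next result explains the Bernoulli counterexample. When the kinks of $f$ have a common denominator, log-convexity is restored along its multiples.

\begin{theorem}\label{thm:lattice}
Let $X_1,X_2,\ldots$ be i.i.d. and integer-valued, with a $PF_r$ mass function, $r\geq2$. Let $q$ be a positive integer. If $f\colon\R\to\R$ is convex and is affine between consecutive points of $q^{-1}\Z$, then $(a_{qn}-a_{q(n+1)})_n$ and $(a_{qn}-f(m))_n$ are in $\HH_r$. For every $c\in q^{-1}\Z$, so are $(\PP(\bar X_{qn}\leq c)/n)_n$ and $(\PP(\bar X_{qn}=c)/n)_n$.
\end{theorem}

The representation behind these results also describes the dependence on the position of the kink. Put
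\[
G_n(c)=\E(\bar X_n-c)_+,\qquad D_n(c)=G_n(c)-G_{n+1}(c).
\]

\begin{theorem}\label{thm:cross}
Let $X_1,X_2,\ldots$ be i.i.d. real random variables with a log-concave density and let $n\geq1$.
\begin{enumerate}[(a)]
\item The function $D_n$ is log-concave. Consequently, there is a point $c_n$ such that
\[
\PP(\bar X_{n+1}>c)\leq\PP(\bar X_n>c)\ \text{ for } c\geq c_n,\qquad
\PP(\bar X_{n+1}<c)\leq\PP(\bar X_n<c)\ \text{ for } c\leq c_n.
\]
\item On the interval where $\PP(X_1>c)>0$, the ratio $G_{n+1}(c)/G_n(c)$ is nonincreasing and
\[
\E(\bar X_{n+1}\mid\bar X_{n+1}>c)\leq\E(\bar X_n\mid\bar X_n>c).
\]
\end{enumerate}
\end{theorem}

For random vectors, Theorem \ref{thm:main}(a) is false in general (Remark \ref{rem:dim}). We expect part (c) to extend as follows.

\begin{conjecture}\label{conj}
If $X_1,X_2,\ldots$ are i.i.d. random vectors in $\R^d$ with a log-concave density and $f\geq0$ is a Borel function, then $(a_n/n^{2d})$ is log-convex.
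\end{conjecture}

Theorem \ref{thm:main}(c) is the case $d=1$. In every dimension we can prove the first of the conjectured inequalities, the one for the indices $1,2,3$, and with it the one for $n,2n,3n$.

\begin{theorem}\label{thm:vec}
Under the assumptions of Conjecture \ref{conj}, for every $n\geq1$,
\[
a_{2n}^2\leq(16/9)^d\,a_na_{3n}.
\]
For $n=1$ the constant is optimal. If the $X_i$ are uniform on an origin-symmetric convex body $K\subset\R^d$, then moreover
\begin{equation}\label{eq:cube}
\PP(\bar X_2\in tK)\geq\big(t(2-t)\big)^d,\qquad 0<t\leq1,
\end{equation}
with equality for the cube. In particular, $\PP(X_1+X_2\in K)\geq(3/4)^d$.
\end{theorem}

\begin{remark}\label{rem:sharp}
For the uniform distribution on $[-\frac12,\frac12]^d$, the densities of $\bar X_1,\bar X_2,\bar X_3$ at the origin are $1$, $2^d$ and $(9/4)^d$. If $f$ is the indicator of a shrinking ball about the origin, then $a_2^2/(a_1a_3)\to(4/3)^{2d}$. Hence neither the exponent in Theorem \ref{thm:main}(c) nor the constant in Theorem \ref{thm:vec} can be lowered.
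\end{remark}

\begin{remark}
For a symmetric density, $D_n$ is even, so we can take $c_n=0$ in Theorem \ref{thm:cross}(a). This recovers Proschan's theorem \cite{Pro} that averages become more peaked as $n$ grows. Without symmetry, single crossing has been studied for weighted sums of gamma variables by Diaconis and Perlman \cite{DP} and by Yu \cite{Yu}. Part (b) says that the averages decrease in the mean residual life order. For other links between this order and log-concavity, see \cite{Bog}.
\end{remark}

The main idea in dimension one is to trade the normalisation by $n$ for a constraint on the path of a random walk. Classical identities of Kac and Sparre Andersen, and the cycle lemma, express the quantities of interest as weights of excursions. These weights are generated by a single totally positive kernel which does not depend on $n$. The use of total positivity for passage times goes back to Karlin \cite{K64}, and our Lemma \ref{lm:loops} is a continuous version of the production matrix criterion of P\'etr\'eolle, Sokal and Zhu \cite{PSZ}. In a related direction, Kwa\'snicki \cite{Kw} obtained complete monotonicity in time of functionals of the supremum, for L\'evy processes with completely monotone jumps, by complex analysis.

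One aim of \cite{LT} was to produce log-convex sequences. Our results give, for example,
\[
\frac1{n!}\sum_{0\leq j\leq nc}(-1)^j\binom nj(nc-j)^{n-1}\qquad\text{and}\qquad\frac1n[x^{kn}]P(x)^n.
\]
Here $c\in(0,1)$ is real, $k\geq0$ is an integer, and $P$ is any polynomial whose coefficients are nonnegative, log-concave and without internal zeros. The first sequence comes from Lemma~\ref{lm:walk} for a uniform distribution, and the second from Theorem \ref{thm:lattice}.

Section 2 contains the proofs. In Section 3 we test the hypotheses of Theorem \ref{thm:main} and state a further question.

\section{Proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:PF}}

Theorem \ref{thm:main} is the case $r=2$ of Theorem \ref{thm:PF}, so we fix $r\geq2$. The set $\HH_r$ is a convex cone. It is closed under deleting the first term, and under pointwise limits and integrals against positive measures, provided the results are finite. It contains $(x^{n-1})$ for $x\geq0$, hence the nonnegative constants and $(1/n)$.

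We shall use the composition formula (see \cite{Kbook}),
\begin{equation}\label{eq:comp}
\det\Big[\int A(x_i,y)B(y,z_j)\,\dd\sigma(y)\Big]_{i,j\leq k}
=\int_{y_1<\dots<y_k}\det[A(x_i,y_l)]\,\det[B(y_l,z_j)]\,\dd\sigma^{\otimes k}(y).
\end{equation}
It shows that compositions of $TP_r$ kernels are $TP_r$. In particular, the class $PF_r$ is closed under convolution. It is plainly closed under translation and reflection.

Let $\G$ be $\R$ or $\Z$ and let $E=\G\cap[0,\infty)$. On $\Z$, integrals $\dd x$ are taken with respect to counting measure.

\begin{lemma}\label{lm:loops}
Let $T$ be a bounded Borel $TP_r$ kernel on $E\times E$ and let $\sigma$ be a $\sigma$-finite Borel measure on $E$. Put $\ell_1=T(0,0)$ and
\[
\ell_n=\int_{E^{n-1}}T(0,x_1)T(x_1,x_2)\cdots T(x_{n-1},0)\,\dd\sigma(x_1)\cdots\dd\sigma(x_{n-1}),\qquad n\geq2.
\]
If these numbers are finite, then $(\ell_n)\in\HH_r$.
\end{lemma}

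\begin{proof}
By monotone convergence, we may assume that $\sigma$ is finite. Adjoin the point $-1$ to $E$ as a second copy of $0$, setting $T(x,y)=T(x_+,y_+)$. This only repeats a row and a column, so $T$ is still $TP_r$. Let $\sigma'=\delta_{-1}+\sigma$. Define $u_0=v_0=\1_{\{-1\}}$ and
\[
u_{i+1}(y)=\1_E(y)\int u_i(x)T(x,y)\,\dd\sigma'(x),\qquad
v_{j+1}(x)=\1_E(x)\int T(x,y)v_j(y)\,\dd\sigma'(y).
\]
Then, for all $i,j\geq0$,
\begin{equation}\label{eq:factor}
\ell_{i+j+1}=\iint u_i(x)T(x,y)v_j(y)\,\dd\sigma'(x)\,\dd\sigma'(y).
\end{equation}

We claim that $(i,x)\mapsto u_i(x)$ is $TP_r$. Consider $\det[u_{i_s}(x_t)]_{s,t\leq k}$ with $k\leq r$, $i_1<\dots<i_k$ and $x_1<\dots<x_k$. We use induction on $i_k$, the case $i_k=0$ being trivial. Suppose first that $i_1\geq1$. By \eqref{eq:comp}, the determinant is $\prod_t\1_E(x_t)$ times an integral of products of a minor of $T$ and a minor of $u$ with rows $i_1-1,\ldots,i_k-1$. It is therefore nonnegative. Suppose now that $i_1=0$. The first row vanishes unless $x_1=-1$, in which case it is $(1,0,\ldots,0)$. The determinant then equals a minor with rows $i_2,\ldots,i_k\geq1$, which we have just treated. This proves the claim.

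The same argument applies to $v$. By \eqref{eq:factor} and two applications of \eqref{eq:comp}, the matrix $[\ell_{i+j+1}]_{i,j\geq0}$ is $TP_r$. Each matrix $[\ell_{n+i+j}]_{i,j=0}^{r-1}$ is a symmetric submatrix of it. Its principal minors are thus nonnegative, so it is positive semidefinite.
\end{proof}

We apply this to three kinds of excursions.

\begin{lemma}\label{lm:walk}
Let $(S_n)$ be a random walk on $\G$ with $S_0=0$, whose steps have a $PF_r$ density (or mass function) $\varrho$. Then the following sequences are in $\HH_r$:
\[
\text{\rm(i)}\ \ \frac{\E(S_n)_+}{n}-\frac{\E(S_{n+1})_+}{n+1},\qquad
\text{\rm(ii)}\ \ \frac{\PP(S_n\leq0)}{n},\qquad
\text{\rm(iii)}\ \ \frac{\varrho^{*n}(0)}{n}.
\]
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ be measures on $\G\cap(-\infty,0]$, where $\alpha$ is finite and $\beta$ is either $\delta_0$ or $\dd x$. Put $\alpha_0=\alpha$, $\beta_0=\beta$, and $\alpha_x=\beta_x=\delta_x$ for $x>0$. The kernel
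\[
T(x,y)=\iint\varrho(v-u)\,\dd\alpha_x(u)\,\dd\beta_y(v),\qquad x,y\in E,
\]
is bounded. In a minor of $T$, only the first row and the first column can correspond to the point $0$. By multilinearity,
\[
\det[T(x_i,y_j)]=\iint\det[\varrho(v_j-u_i)]\,\dd\alpha_{x_1}(u_1)\,\dd\beta_{y_1}(v_1),
\]
where $u_i=x_i$ and $v_j=y_j$ for $i,j\geq2$. Both $(u_i)$ and $(v_j)$ are increasing, so $T$ is $TP_r$. For $\lambda\geq0$, let $\ell_n(\lambda)$ be the sequence of Lemma \ref{lm:loops} for this kernel and for $\sigma=\lambda\delta_0+\1_{\{x>0\}}\dd x$.

\smallskip
(i) Let $M_n=\max_{0\leq k\leq n}S_k$. Kac's formula (\cite{Kac}, see also \cite{Sp}) states that $\E M_n=\sum_{k=1}^n\E(S_k)_+/k$ for every random walk with integrable steps. We have
\[
M_n-M_{n-1}=\Big(\min_{0\leq k<n}(S_n-S_k)\Big)_+.
\]
Reversing the order of the steps, we obtain
\begin{equation}\label{eq:kac}
\frac{\E(S_n)_+}{n}=\E\Big(\min_{1\leq k\leq n}S_k\Big)_+=\int_{x\leq0}\PP(x+S_1>0,\ldots,x+S_n>0)\,\dd x.
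\end{equation}
Hence the $n$th term of sequence (i) equals
\begin{equation}\label{eq:exc}
\int_{x\leq0}\PP(x+S_1>0,\ldots,x+S_n>0,\ x+S_{n+1}\leq0)\,\dd x.
\end{equation}
Take $\alpha=\1_{[-L,0]}\dd x$ and $\beta=\dd x$. Then $\ell_n(0)\leq L+1$ for all $n$, and $\ell_{n+1}(0)$ is the integral \eqref{eq:exc} restricted to $x\geq-L$. We apply Lemma \ref{lm:loops}, delete the first term and let $L\to\infty$.

\smallskip
(ii) Take $\alpha=\delta_0$ and $\beta=\dd x$. Then
\[
\ell_n(0)=\PP(S_1>0,\ldots,S_{n-1}>0,\ S_n\leq0).
\]
Let $\Phi(z)=\sum_{n\geq1}\ell_n(0)z^n$. Splitting the integral which defines $\ell_n(\lambda)$ according to the set of indices $i$ with $x_i=0$ gives the identity of formal power series
\[
\sum_{n\geq1}\ell_n(\lambda)z^n=\sum_{k\geq1}\lambda^{k-1}\Phi(z)^k.
\]
Sparre Andersen's identity (see \cite[Section XII.7]{Fel}) states that
\[
-\log(1-\Phi(z))=\sum_{n\geq1}\frac{\PP(S_n\leq0)}{n}z^n.
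\]
Therefore $\PP(S_n\leq0)/n=\int_0^1\ell_n(\lambda)\,\dd\lambda$, which is an integral of sequences in $\HH_r$.

\smallskip
(iii) Take $\alpha=\beta=\delta_0$, so that $T(x,y)=\varrho(y-x)$. We have
\[
\varrho^{*n}(0)=\int\varrho(z_1)\cdots\varrho(z_n)\,\dd z_1\cdots\dd z_{n-1},\qquad z_n=-(z_1+\dots+z_{n-1}).
\]
Cyclic shifts of $z=(z_1,\ldots,z_n)$ preserve both the measure and the integrand. Suppose that the minimum of the $n$ partial sums of $z$ is attained $N$ times. Then exactly $N$ of the $n$ shifts have all their partial sums nonnegative, namely those starting just after a minimum. Each of these has exactly $N$ vanishing partial sums, the last one included.

On $\R$ we have $N=1$ almost everywhere, so $\varrho^{*n}(0)/n=\ell_n(0)$. On $\Z$ we get that $\varrho^{*n}(0)/n$ is the sum of $\varrho(z_1)\cdots\varrho(z_n)/N$ over the $z$ with nonnegative partial sums. The number $\ell_n(\lambda)$ is the same sum with $\lambda^{N-1}$ in place of $1/N$, so $\varrho^{*n}(0)/n=\int_0^1\ell_n(\lambda)\,\dd\lambda$. In both cases Lemma \ref{lm:loops} applies.
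\end{proof}

We can now prove the theorems. Let $\varrho$ be the density of $X_1$.

\smallskip
(a) For the walk with steps $X_i-c$ we have $\E(S_n)_+/n=G_n(c)$. By Lemma \ref{lm:walk}(i), the sequence $(D_n(c))_n$ is in $\HH_r$ for every $c$. Let $\mu$ be the second derivative of $f$, a positive measure on the interval where $f$ is defined. On this interval,
\[
f(x)=f(m)+f'_+(m)(x-m)+\int_{c>m}(x-c)_+\,\dd\mu(c)+\int_{c\leq m}(c-x)_+\,\dd\mu(c).
\]
We put $x=\bar X_n$ and take expectations. By Tonelli's theorem,
\[
a_n-f(m)=\int\big(G_n(c)-(m-c)_+\big)\,\dd\mu(c).
\]
The integrand lies between $0$ and $\E|\bar X_n-m|$, so it tends to $0$ as $n\to\infty$ and equals $\sum_{k\geq n}D_k(c)$. Consequently,
\begin{equation}\label{eq:mix}
a_n-a_{n+1}=\int D_n(c)\,\dd\mu(c),\qquad a_n-f(m)=\sum_{k\geq0}(a_{n+k}-a_{n+k+1}).
\end{equation}
The first sequence is in $\HH_r$ as an integral of such sequences, and the second as a sum of shifts of the first. If $f\geq0$, we may add the constant $f(m)$.

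\smallskip
(b) Apply Lemma \ref{lm:walk}(ii) to the steps $X_i-c$ and $c-X_i$. Since $\bar X_n$ has no atoms, we get $(\PP(\bar X_n\in A)/n)\in\HH_r$ for every half-line $A$. This also holds for $A=\R$. Each set $\{f>y\}$ is $\R$ or a disjoint union of at most two half-lines, and $a_n=\int_0^\infty\PP(f(\bar X_n)>y)\,\dd y$.

\smallskip
(c) The density of $\bar X_n$ at $c$ is $n\varrho^{*n}(nc)$, so
\[
\frac{a_n}{n^2}=\int f(c)\,\frac{\varrho^{*n}(nc)}{n}\,\dd c.
\]
It remains to apply Lemma \ref{lm:walk}(iii) to the density $\varrho(\cdot+c)$. \qed

\subsection{Proof of Theorem \ref{thm:lattice}}

Let $c\in q^{-1}\Z$. The walk $S_n=qn(\bar X_{qn}-c)$ is integer-valued. Its steps are distributed as $X_1+\dots+X_q-qc$, so they have a $PF_r$ mass function. The two statements about probabilities are parts (ii) and (iii) of Lemma \ref{lm:walk}. Since $\E(S_n)_+/n=qG_{qn}(c)$, part (i) shows that $(G_{qn}(c)-G_{q(n+1)}(c))_n\in\HH_r$. The measure $\mu=f''$ is carried by $q^{-1}\Z$. We conclude by \eqref{eq:mix}, whose derivation does not require a density, applied to independent copies of $\bar X_q$. \qed

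\subsection{Proof of Theorem \ref{thm:cross}}

Let $\varrho$ be the density of $X_1$. We use Pr\'ekopa's theorem \cite{Pre}: marginals, and hence convolutions, of log-concave functions are log-concave.

\smallskip
(a) Formula \eqref{eq:exc} for the steps $X_i-c$ reads
\[
D_n(c)=\int_C\ \prod_{k=1}^{n+1}\varrho(x_k-x_{k-1}+c)\,\dd x_0\cdots\dd x_{n+1},
\qquad C=(-\infty,0]\times(0,\infty)^n\times(-\infty,0].
\]
The set $C$ is convex and the integrand is jointly log-concave in $(x,c)$, so $D_n$ is log-concave. Since $0\leq D_n(c)\leq G_n(c)-(m-c)_+$, it tends to $0$ at $\pm\infty$. It is continuously differentiable, with
\[
D_n'(c)=\PP(\bar X_{n+1}>c)-\PP(\bar X_n>c)=\PP(\bar X_n<c)-\PP(\bar X_{n+1}<c).
\]
Any point at which $D_n$ attains its maximum can thus serve as $c_n$.

\smallskip
(b) For bounded nonnegative Borel functions on $\R$, write $u\preceq v$ if $u(x)v(y)\geq u(y)v(x)$ whenever $x<y$. This is the likelihood ratio order. It is preserved when both functions are translated by the same amount, multiplied by the same indicator, or convolved with $\varrho$; the last assertion is \eqref{eq:comp} with $k=2$. If $w$ is log-concave and $b<c$, then $w(\cdot+c)\preceq w(\cdot+b)$.

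Also, $u\preceq v\preceq w$ implies $u\preceq w$, provided $v\not\equiv0$. To see this, let $x<y$ and assume, as we may, that $u(y)w(x)>0$. If $v$ is positive at some point $z\leq y$, then $v(y)>0$. If it is positive at some point $z\geq x$, then $v(x)>0$. Together these force $v(x)v(y)>0$, and we can multiply the two defining inequalities and cancel this factor.

Define log-concave functions by $u_0^c=\1_{(-\infty,0]}$ and
\[
u_{k+1}^c(y)=\1_{\{y>0\}}\,(u_k^c*\varrho)(y+c).
\]
By \eqref{eq:kac}, for $k\geq1$,
\[
G_k(c)=\int u_k^c(x)\,\dd x,\qquad G_{k+1}(c)=\int u_k^c(x)\,\PP(X_1>c-x)\,\dd x.
\]
Fix $b<c$ with $\PP(X_1>c)>0$. Then $G_k(b)\geq G_k(c)>0$, so all the functions $u_k^b$, $u_k^c$ have positive integrals. We claim that $u_k^c\preceq u_k^b$ for every $k$. This is trivial for $k=0$. If it holds for $k$, then
\[
(u_k^c*\varrho)(\cdot+c)\ \preceq\ (u_k^b*\varrho)(\cdot+c)\ \preceq\ (u_k^b*\varrho)(\cdot+b),
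\]
so it holds for $k+1$.

If $u\preceq v$ are probability densities and $h$ is bounded and nondecreasing, then $\int hu\leq\int hv$; this follows by integrating $(h(y)-h(x))(u(x)v(y)-u(y)v(x))$ over $x<y$. Hence
\[
\frac{G_{n+1}(c)}{G_n(c)}\leq\int\frac{u_n^c(x)}{G_n(c)}\,\PP(X_1>b-x)\,\dd x
\leq\int\frac{u_n^b(x)}{G_n(b)}\,\PP(X_1>b-x)\,\dd x=\frac{G_{n+1}(b)}{G_n(b)}.
\]
The inequality for conditional expectations follows by taking logarithmic derivatives, because $-(\log G_n)'(c)=1/\E(\bar X_n-c\mid\bar X_n>c)$. \qed

\subsection{Proof of Theorem \ref{thm:vec}}

The vector $\bar X_n$ has a log-concave density, so it is enough to treat $n=1$. We shall show that every log-concave density $\varrho$ on $\R^d$ satisfies
\begin{equation}\label{eq:123}
\varrho^{*2}(0)^2\leq(4/3)^d\,\varrho(0)\,\varrho^{*3}(0).
\end{equation}
The density of $\bar X_k$ is $\varrho_k(c)=k^d\varrho^{*k}(kc)$. Applied to $\varrho(\cdot+c)$, inequality \eqref{eq:123} gives $\varrho_2(c)^2\leq(16/9)^d\varrho_1(c)\varrho_3(c)$. The Cauchy--Schwarz inequality for the measure $f(c)\,\dd c$ then yields $a_2^2\leq(16/9)^da_1a_3$. Optimality was checked in Remark \ref{rem:sharp}.

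To prove \eqref{eq:123}, let $w(x)=\sqrt{\varrho(x)\varrho(-x)}$. This function is even, log-concave and integrable, and $w\leq w(0)=\varrho(0)$. Thus
\[
\varrho^{*2}(0)^2=\Big(\int w^2\Big)^2\leq\varrho(0)\Big(\int w^{3/2}\Big)^2.
\]
If $F(x,y)=\varrho(x)\varrho(y)\varrho(-x-y)$, then by the Cauchy--Schwarz inequality,
\[
\iint w(x)w(y)w(x+y)\,\dd x\,\dd y=\iint\sqrt{F(x,y)F(-x,-y)}\,\dd x\,\dd y\leq\iint F=\varrho^{*3}(0).
\]
So \eqref{eq:123} follows from the case $t=\frac12$ of the lemma below, and \eqref{eq:cube} is its case $w=\1_K$. For the cube, the coordinates are independent and each contributes the factor $1-(1-t)^2=t(2-t)$, which gives equality in \eqref{eq:cube}.

\begin{lemma}\label{lm:young}
Let $w$ be an even integrable log-concave function on $\R^d$ and let $0<t\leq1$. Then
\[
\iint w(x)\,w(y)\,w\Big(\frac{x+y}{2t}\Big)\,\dd x\,\dd y\ \geq\ \big(t(2-t)\big)^d\int w^{2-t}\int w^{1+t}.
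\]
\end{lemma}

The proof is a symmetrisation in the spirit of \cite{BLL}. It is suggested by the fact that the hexagon $\{|x|\leq1,\ |y|\leq1,\ |x+y|\leq2t\}$ is the Steiner symmetral, in the direction $(1,1)$, of the rectangle $\{|x|\leq2-t,\ |y|\leq t\}$.

\begin{proof}
Fix $u\in\R^d$ and put
\[
A(y)=w\Big(\frac{y+u}{2-t}\Big)^{2-t}w\Big(\frac yt\Big)^{1+t},\qquad
B(y)=w(y+u)\,w(y)\,w\Big(\frac{2y+u}{2t}\Big).
\]
For $y_1,y_2\in\R^d$, let $y=\frac12y_1+\frac12(-y_2-u)$. We have three convex combinations:
\begin{gather*}
y+u=\frac{2-t}{2}\cdot\frac{y_1+u}{2-t}+\frac t2\cdot\frac{-y_2}{t},\qquad
y=\frac{2-t}{2}\cdot\frac{-(y_2+u)}{2-t}+\frac t2\cdot\frac{y_1}{t},\\
\frac{2y+u}{2t}=\frac12\cdot\frac{y_1}{t}+\frac12\cdot\frac{-y_2}{t}.
\end{gather*}
As $w$ is even and log-concave, they give $B(y)\geq\sqrt{A(y_1)A(y_2)}$. The Pr\'ekopa--Leindler inequality \cite{Pre} states that if $B(\frac{z_1+z_2}{2})\geq\sqrt{A_1(z_1)A_2(z_2)}$ for all $z_1,z_2$, then $\int B\geq(\int A_1\int A_2)^{1/2}$. Taking $A_1=A$ and $A_2(z)=A(-z-u)$, we get $\int B\geq\int A$. It remains to integrate over $u$ and substitute $x=y+u$.
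\end{proof}

\section{Final remarks}

\begin{remark}
In Theorem \ref{thm:main}(a), log-concavity of the density $\varrho$ cannot be relaxed to unimodality, nor to convexity of $\varrho^{-1/\beta}$ for any fixed $\beta>1$, however large. Let $\varrho$ be proportional to $(1+x)^{-\beta}$ on $[0,L]$ and let $f(x)=(x-2L/5)_+$. For fixed $0<\theta<1$, the probability $\PP(X_1>\theta L)$ is of order $L^{1-\beta}$ as $L\to\infty$. If $\bar X_3>2L/5$, then at least two summands exceed $L/10$. Hence
\[
a_1\leq L\,\PP(X_1>2L/5),\qquad a_2\geq\frac{L}{20}\,\PP(X_1>9L/10),\qquad a_3\leq3L\,\PP(X_1>L/10)^2,
\]
and $a_1a_3/a_2^2=O(L^{1-\beta})\to0$.
\end{remark}

\begin{remark}\label{rem:dim}
Theorem \ref{thm:main}(a) fails for standard Gaussian vectors in $\R^d$ when $d\geq5$. For $f(x)=(|x|-1)_+$, the tail asymptotics of the chi-square distribution give
\[
a_n=\int_1^\infty\PP(|X_1|^2>ns^2)\,\dd s\sim C_d\,n^{d/2-2}e^{-n/2},\qquad C_d>0.
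\]
If $(a_n)$ were log-convex, the ratios $a_{n+1}/a_n$ would increase to $e^{-1/2}$. Then $a_ne^{n/2}$ would be bounded, which it is not.
\end{remark}

\begin{remark}
For $t=\frac12$, Lemma \ref{lm:young} reverses the sharp Young inequality of Beckner \cite{Bec} and of Brascamp and Lieb \cite{BL}. Together they say that every even integrable log-concave function $w$ on $\R^d$ satisfies
\[
(3/4)^d\,\|w\|_{3/2}^3\ \leq\ (w*w*w)(0)\ \leq\ (3/4)^{d/2}\,\|w\|_{3/2}^3.
\]
The lower bound is attained by the indicator of a cube and the upper bound by Gaussian functions.
\end{remark}

\begin{remark}
Applying Theorem \ref{thm:cross}(a) to block averages, we see that $G_k-G_n$ is log-concave whenever $k<n$ and $n-k$ divides $k$. We do not know whether this holds for all $k<n$. It would imply that the distribution functions of any two averages of a log-concave sample cross only once.
\end{remark}

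\begin{thebibliography}{99}
\small

\bibitem{Bec} W. Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975), 159--182.

\bibitem{Bog} A. M. Bogso, MRL order, log-concavity and an application to peacocks, arXiv:1509.05119.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, Best constants in Young's inequality, its converse, and its generalization to more than three functions, \emph{Adv. Math.} 20 (1976), 151--173.

\bibitem{BLL} H. J. Brascamp, E. H. Lieb and J. M. Luttinger, A general rearrangement inequality for multiple integrals, \emph{J. Funct. Anal.} 17 (1974), 227--237.

\bibitem{DP} P. Diaconis and M. D. Perlman, Bounds for tail probabilities of weighted sums of independent gamma random variables, in \emph{Topics in Statistical Dependence}, IMS Lecture Notes Monogr. Ser. 16, 1990, 147--166.

\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

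\bibitem{GMR} F. Gon\c{c}alves, J. Madrid and A. P. Ramos, Convex order, log-convexity and moments of averages of random variables, arXiv:2608.00813.

\bibitem{JL} Y. Jiao and Y. Li, Log-convexity of moments of averages of i.i.d. Gamma and Poisson random variables, \emph{Statist. Probab. Lett.} 231 (2026), 110620.

\bibitem{Kac} M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, \emph{Duke Math. J.} 21 (1954), 501--509.

\bibitem{K64} S. Karlin, Total positivity, absorption probabilities and applications, \emph{Trans. Amer. Math. Soc.} 111 (1964), 33--107.

\bibitem{Kbook} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford University Press, 1968.

\bibitem{Kw} M. Kwa\'snicki, Fluctuation theory for L\'evy processes with completely monotone jumps, arXiv:1811.06617.

\bibitem{LT} P. Lamkin and T. Tkocz, Log-concavity and log-convexity of moments of averages of i.i.d. random variables, \emph{Canad. Math. Bull.} 65 (2022), 271--278.

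\bibitem{Ou} F. Ouimet, On a conjecture of Lamkin and Tkocz: Log-convexity of moments of Bernoulli sample means, arXiv:2607.10545.

\bibitem{PSZ} M. P\'etr\'eolle, A. D. Sokal and B.-X. Zhu, Lattice paths and branched continued fractions: an infinite sequence of generalizations of the Stieltjes--Rogers and Thron--Rogers polynomials, with coefficientwise Hankel-total positivity, \emph{Mem. Amer. Math. Soc.} 291 (2023), no. 1450.

\bibitem{Pre} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{Pro} F. Proschan, Peakedness of distributions of convex combinations, \emph{Ann. Math. Statist.} 36 (1965), 1703--1706.

\bibitem{Sp} F. Spitzer, A combinatorial lemma and its application to probability theory, \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.

\bibitem{Yu} Y. Yu, On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables, \emph{Ann. Appl. Probab.} 27 (2017), 3893--3910.

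\end{thebibliography}

\end{document}
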